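# Bandit Convex Optimization: Tight Bounds for Finitely Supported Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract**

With linear losses, a bandit player can explore by sampling one of the $2n$ eigenpoles of the Dikin ellipsoid. For strongly convex and smooth losses, the algorithm of Hazan and Levy samples from the whole surface of a shrinking ellipsoid. We ask how many sample points are really needed, and determine the minimax regret of players who randomize among at most $N$ points per round, for $n^2\le N\le e^{cn}$, against an adversary who sees their past plays. For condition number $\kappa$ the rate is $\kappa n^{3/2}\sqrt{T/\log N}$, whereas continuous sampling gives $\tilde O(n\sqrt{\kappa T})$. For losses that are only smooth, the dependence on the horizon deteriorates from $\sqrt T$ to $T^{3/4}$. The lower bound holds however the points are placed and however the feedback is used. It rests on a construction that hides a linear function on an arbitrary finite set by adding a convex function of much smaller slope.

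## 1 Introduction

In Bandit Convex Optimization (BCO) a player repeatedly picks a point of a convex set in $\mathbb R^n$ and is told only the loss of that point. To learn the slope of an adversarial loss from one value, the player must randomize. The distribution used for this purpose is the main design choice in a BCO algorithm.

Hazan and Levy [12, Figure 1] display three such choices side by side. The first, due to [1], is supported on the $2n$ eigenpoles of the Dikin ellipsoid and suffices for linear losses. The second, due to [20], is spread over the surface of that ellipsoid. The third is their own: it is also continuous, and it shrinks with time. On the unit ball it yields regret $O(n\sqrt{\kappa T\log T})$ for $\sigma$-strongly convex and $\beta$-smooth losses, where $\kappa=\beta/\sigma$. Continuous sampling makes the gradient estimate unbiased for a smoothed loss, but this might be only a convenience of the analysis. Would shrinking eigenpoles do as well? If not, would some better arrangement of polynomially many points?

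We show that both answers are negative, and find the exact price of using $N$ points per round (Table 1). Finite support costs a factor of about $\sqrt{\kappa n/\log N}$ relative to the bound of [12]. Without strong convexity it changes the exponent of $T$, so that even the $T^{2/3}$ rate of [20] is out of reach. Shrinking eigenpoles are optimal, up to logarithmic factors, among all schemes of polynomial size. The same method shows that matching the bound of [12] takes $\tilde\Omega(n)$ random bits per round on average.

| Sampling | Smooth | Str.-Convex & Smooth |
|---|---|---|
| Unrestricted | $\tilde O(n^{3/2}\sqrt T)$ [4] | $O(n\sqrt{\kappa T\log T})$ [12] |
| **$N$ points per round** [Thm. 9] | $\sqrt\beta\,(nT)^{3/4}/(\log N)^{1/4}$ | $\kappa\, n^{3/2}\sqrt{T/\log N}$ |

*Table 1: Regret on the unit ball for large $T$. The second row is new. For $n^2\le N\le e^{cn}$ its entries are lower bounds, and they are attained up to a universal constant and an additive $O(n\sqrt{T\log T})$.*

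The lower bound has two ingredients. The first is a *mask*, built from the optimal transport of a Gaussian measure onto the player's support. It nearly cancels a hidden linear function on that support, although its slope is only an $O(\sqrt{\log N/n})$ fraction of the hidden slope. The mask works as long as the player's uncertainty about the linear function is subgaussian, and nonlinear feedback can destroy this property. The second ingredient is a side signal that restores the property in every round, at a total information cost independent of $T$.

Section 2 gives the model and the results we quote. Section 3 develops the estimator, the mask and the signal. Section 4 states and proves the regret bounds, and Section 5 lists open questions.

### 1.1 Prior work

Single-point gradient estimates for BCO go back to [8], and ellipsoidal sampling to [1, 20]. For general convex losses, regret $\tilde O(\mathrm{poly}(n)\sqrt T)$ was obtained in polynomial time in [6], and recently improved to $\tilde O(n^{3/2}\sqrt T)$ in [4]. Both algorithms sample from continuous distributions.

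For strongly convex and smooth losses, Shamir [21] proved a lower bound of $\Omega(n\sqrt T)$. Rajaraman and Han [19] proved $\Omega(n^{4/3}\sqrt T)$ for Lipschitz convex losses. They too conceal one part of the loss behind another and control Fisher information, using a fixed function with a hidden tube. These bounds apply to all players, so they do not distinguish between sampling schemes.

The closest lower bounds for a restricted class of players are those of Hu et al. [13]. There the player sees only gradient estimates with prescribed bias and variance. Here the player sees the loss values and may process them arbitrarily. Limited randomness has been studied in repeated games [18]. Hiding a direction from subexponentially many points also underlies deterministic lower bounds in nonconvex optimization [14]. In our problem the hiding function must be convex and smooth.

Our algorithm adapts that of [12]. Its estimator interpolates between coordinate differences, used with multi-point feedback in [2], and Spall's sign perturbations [22]. The bias of coordinate differences is well known; see [5].

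## 2 Setting and Background

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B^n$ for the unit ball and $\mathcal I$ for the identity. Logarithms are natural unless marked. The letters $c,C$ stand for positive universal constants.

### 2.1 BCO with Limited Randomization

Let $\mathcal K\subset\mathbb R^n$ be a convex body of diameter $\mathcal D$, and let $T\ge3$. The class $\mathcal F_{\sigma,\beta}$ consists of the functions on $\mathbb R^n$ that are $\sigma$-strongly convex, are $\beta$-smooth (have a $\beta$-Lipschitz gradient), and satisfy $|f|\le1$ on $\mathcal K$. We allow $\sigma=0$.

In round $t$ the adversary selects $f_t\in\mathcal F_{\sigma,\beta}$. The player draws $y_t\in\mathcal K$ from a distribution $p_t$ and observes $o_t=f_t(y_t)$. The distribution $p_t$ is a measurable function of $(y_j,o_j)_{j<t}$. For a player with a private state, $p_t$ means the conditional law of $y_t$ given this history. The adversary may randomize and sees the earlier plays, but does not see the current draw. We measure

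$$\mathrm{Regret}_T=\sup_{\text{adversary}}\ \sup_{w\in\mathcal K}\ \mathbf E\sum_{t=1}^T\big(f_t(y_t)-f_t(w)\big).$$

The proof in [12] bounds exactly this quantity, since it uses obliviousness only to substitute the best point in hindsight for $w$. Our upper bounds likewise apply to the best point in hindsight when the adversary is oblivious. Our lower bounds do use the adversary's view of past plays. They hold a fortiori for the regret against the best point in hindsight.

**Definition 1.** *An **$N$-point player** is one for which every $p_t$ is supported on at most $N$ points. A player has **entropy at most $H$** if every $p_t$ is finitely supported and $\mathbf E\sum_t\log(1/p_t(y_t))\le H$ against every adversary.*

The points and their probabilities may depend on the history in any way. A player who uses $B$ fair bits in total has entropy at most $B\log2$. Indeed, $\prod_tp_t(y_t)$ is the fraction of bit strings consistent with the history, which is at least $2^{-B}$.

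### 2.2 Self-Concordant Barriers

We use the following standard properties; see [17] and [12, Section 2.3 and Lemma 14]. The unit ball has the barrier $-\log(1-\|x\|^2)$, with $\nu=1$.

**Lemma 2.** *Let $\mathcal R$ be a $\nu$-self-concordant barrier over $\mathcal K$, with minimizer $x_1$ and $\mathcal R(x_1)=0$. Let $x\in\mathrm{int}(\mathcal K)$.*

1. *The Dikin ellipsoid $\{y:(y-x)^\top\nabla^2\mathcal R(x)(y-x)\le1\}$ lies in $\mathcal K$.*
2. *For $w\in\mathcal K$, the point $w'=(1-\frac1T)w+\frac1Tx_1$ satisfies $\mathcal R(w')\le\nu\log T$.*
3. *Let $\Psi$ be the sum of $\mathcal R$ and a convex quadratic. If $\lambda=\|\nabla^2\Psi(x)^{-1/2}\nabla\Psi(x)\|\le\frac12$, then $\Psi(x)-\min\Psi\le2\lambda^2$.*

### 2.3 Gaussian Comparison

Call a random vector $X$ *$s$-subgaussian* if $\mathbf Ee^{v^\top X}\le e^{s^2\|v\|^2/2}$ for all $v$. Such a vector has mean zero, and $\mathbf P(|v^\top X|>x)\le2e^{-x^2/2s^2}$ for unit vectors $v$.

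**Lemma 3** (Maurey [16]). *If $G\sim\mathcal N(z,\tau^2\mathcal I)$ and $S$ is a Borel set, then*
$$\mathbf E\exp\big(\mathrm{dist}(G,S)^2/4\tau^2\big)\le1/\mathbf P(G\in S).$$

The next result strengthens Talagrand's subgaussian comparison theorem.

**Theorem 4** (van Handel [11, Theorem 1.1]). *There is a universal $C_0\ge1$ with the following property. If $X$ is $s$-subgaussian and $G\sim\mathcal N(0,C_0^2s^2\mathcal I)$, then $\mathbf E\phi(X)\le\mathbf E\phi(G)$ for every convex $\phi:\mathbb R^n\to\mathbb R$.*

We fix $c_0=1/(768C_0^2)$.

## 3 Estimating and Hiding a Gradient on a Finite Set

### 3.1 Block Estimators

Fix $k\le n$, and partition $\{1,\dots,n\}$ into $m=\lceil n/k\rceil$ nonempty blocks of size at most $k$. Let $B\succ0$ have orthonormal eigenvectors $e_1,\dots,e_n$. A *block direction for $B$* is drawn by choosing a block $J$ with probability $|J|/n$ and setting

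$$u=|J|^{-1/2}\sum_{i\in J}\chi_ie_i,$$

with independent uniform signs $\chi_i$. It is a unit vector with mean zero and at most $m2^k$ possible values. For $k=1$, the points $x+Bu$ are the eigenpoles.

**Lemma 5.** *If $f$ is $\beta$-smooth and $u$ is a block direction for $B$, then*
$$\big\|\mathbf E[nf(x+Bu)B^{-1}u]-\nabla f(x)\big\|\le2\beta\sqrt m\,\|B\|.$$

The proof is in Appendix A.1. The bound does not involve the smallest eigenvalue of $B$, so it remains useful near the boundary of $\mathcal K$.

### 3.2 Masking a Linear Function

The adversary wants to play a loss whose slope is close to $\theta$ everywhere, but whose values on the player's support barely depend on $\theta$. The next lemma supplies one.

**Lemma 6.** *Let $v_1,\dots,v_M\in\mathbb B^n$ be distinct, and let $\omega_1,\dots,\omega_M$ be positive weights summing to one. Let $z\in\mathbb R^n$ and $s,b>0$. There are closed convex sets $V_1,\dots,V_M$, of measures $\omega_1,\dots,\omega_M$ under $\mathcal N(z,C_0^2s^2\mathcal I)$, and a family of convex $b$-smooth functions $(\psi_\theta)_{\theta\in\mathbb R^n}$ with the following properties. Write*

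$$d_i(\theta)=\mathrm{dist}(\theta,V_i),\qquad\Lambda(\theta)=\max_id_i(\theta),\qquad F_\theta(x)=\theta^\top x+\psi_\theta(x).$$

1. *The function $\psi_\theta$ is $\Lambda(\theta)$-Lipschitz, and $\|\nabla\psi_\theta(v_i)\|\le d_i(\theta)$ for every $i$.*
2. *For every $i$, the map $\theta\mapsto F_\theta(v_i)$ is continuously differentiable, and $\|\nabla_\theta F_\theta(v_i)\|\le d_i(\theta)/b$.*
3. *Some index $i$ satisfies $d_i(\theta)\le\|\theta-z\|$ and $|F_\theta(v_i)|\le2\|\theta-z\|$ for all $\theta$.*

The proof is in Appendix A.2. The sets $V_i$ are the cells of a semi-discrete optimal transport [3]. Smoothness comes from a Moreau envelope, in the spirit of the smoothing used for oracle lower bounds in [10].

The point of prescribing the measures of the cells is that a typical $\theta$ is then close to *all* of them, whatever the geometry of the $v_i$.

**Corollary 7.** *In Lemma 6, let $\theta$ be random with $\theta-z$ being $s$-subgaussian. Then*
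$$\mathbf E\,d_i(\theta)^2\le4C_0^2s^2\log(1/\omega_i).$$
*If the weights are uniform, then both $\mathbf E\Lambda(\theta)^2$ and $\Lambda(z)^2$ are at most $8C_0^2s^2\log M$.*

*Proof.* The functions $d_i^2$ and $\Lambda^2$ are convex. By Theorem 4 we may therefore replace $\theta$ by $G\sim\mathcal N(z,\tau^2\mathcal I)$, where $\tau=C_0s$. Lemma 3 gives $\mathbf Ee^{d_i(G)^2/4\tau^2}\le1/\omega_i$. For uniform weights, summing over $i$ gives $\mathbf Ee^{\Lambda(G)^2/4\tau^2}\le M^2$. Now apply Jensen's inequality. The bound on $\Lambda(z)$ is the case $\theta\equiv z$. ∎

### 3.3 Keeping the Posterior Subgaussian

Let $Q=[-s,s]^n$ and $\Gamma(\theta,z)=e^{-\|\theta-z\|^2/2s^2}$. For a probability measure $q$ on $Q$, put $Z_q(\theta)=\int\Gamma(\theta,z)\,q(dz)$. The *$q$-signal* of $\theta$ is a random point $z\in Q$ with conditional law

$$\frac{\Gamma(\theta,z)}{Z_q(\theta)}\,q(dz).$$

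Differentiating the logarithm of its density gives

$$\nabla_\theta\log\frac{\Gamma(\theta,z)}{Z_q(\theta)}=\frac{z-\mathbf E[z\mid\theta]}{s^2}.\tag{1}$$

**Lemma 8.** *For every probability measure $\mu$ on $Q$ there is a $q$ with the following property. If $\theta\sim\mu$ and $z$ is its $q$-signal, then almost surely $\theta-z$ is $s$-subgaussian conditionally on $z$. In particular, $z=\mathbf E[\theta\mid z]$.*

The proof, in Appendix A.3, reads this off the optimality condition for maximum likelihood mixtures [15]. The general idea of revealing a little information to regularize a measure is familiar from [7].

## 4 Main Result

Define

$$\Delta=\frac{n^{3/2}}{\sqrt{T\log N}},\qquad\mathfrak R=T\cdot\min\Big\{1,\ \sqrt{\beta\Delta},\ \frac{\beta\Delta}{\sigma}\Big\},$$

where the last entry is $+\infty$ if $\sigma=0$.

**Theorem 9.** *Let $\mathcal K=\mathbb B^n$, $0\le\sigma\le\frac12$, $\beta\ge1$ and $2\le N\le e^{c_0n}$. Every $N$-point player has*
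$$\mathrm{Regret}_T\ge c\,\mathfrak R,$$
*even if the losses must also be $1$-Lipschitz on $\mathcal K$. If $N\ge n^2$, then Algorithm 1 with suitable inputs is an $N$-point player with*
$$\mathrm{Regret}_T\le C\big(\mathfrak R+n\sqrt{T\log T}\big).$$
*If in addition $\log N\cdot\log T\le n$, the minimax regret of $N$-point players is $\Theta(\mathfrak R)$, with universal constants.*

A player might instead save random bits in most rounds and spend many in a few. The second theorem covers such players.

**Theorem 10.** *Let $\mathcal K=\mathbb B^n$, $\sigma=\frac12$, $\beta=1$ and $0<H\le c_0nT$. Every player of entropy at most $H$ has*
$$\mathrm{Regret}_T\ge c\,T\min\{1,\ n^{3/2}/\sqrt H\}.$$
*If $\log T\le n$, some player of entropy at most $H$ has $\mathrm{Regret}_T\le C\,Tn^{3/2}\sqrt{\log T/H}$.*

Thus regret $\tilde O(n\sqrt T)$ requires $\tilde\Omega(nT)$ random bits, whenever that regret is below a small constant times $T$.

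Both upper bounds come from the following variant of the algorithm of [12], which works on any convex body.

---

**Algorithm 1** Shrinking Block Exploration

**Input:** block size $k$, curvature $\alpha>0$, exploration rate $r\in(0,1]$, and a $\nu$-self-concordant barrier $\mathcal R$ with $\min\mathcal R=0$.

Set $m=\lceil n/k\rceil$, $\ A=\nu\log T+m\beta^2/\alpha^2$, and $\eta_t=\frac1n\sqrt{rA/t}$.

**for** $t=1,\dots,T$ **do**

1. Let $x_t$ minimize $\sum_{j<t}h_j+\mathcal R/\eta_t$, and let $B_t=(\nabla^2\mathcal R(x_t)+\eta_t\alpha t\,\mathcal I)^{-1/2}$.
2. If $t\ge4A/r$, explore with probability $r$: draw a block direction $u_t$ for $B_t$, play $y_t=x_t+B_tu_t$, and set $g_t=\frac nrf_t(y_t)B_t^{-1}u_t$.
3. If not exploring, play $y_t=x_t$ and set $g_t=0$.
4. Set $h_t(x)=g_t^\top(x-x_t)+\frac\alpha2\|x-x_t\|^2$.

**end for**

---

**Theorem 11.** *If $\alpha>0$ and $\sigma/2\le\alpha\le\beta$, Algorithm 1 satisfies*

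$$\mathrm{Regret}_T\le25\,n\sqrt{\Big(\nu\log T+\frac{m\beta^2}{\alpha^2}\Big)\frac Tr}+\Big(\alpha-\frac\sigma2\Big)\mathcal D^2T.$$

Taking $k=r=1$ gives shrinking eigenpole sampling. By the tuning in Section 4.1.3, it attains the upper bound of Theorem 9 with $\log N$ replaced by $1$.

### 4.1 Analysis of the Algorithm

Since $B_t^{-2}\succeq\nabla^2\mathcal R(x_t)$, every play lies in the Dikin ellipsoid and is feasible. Fix $w\in\mathcal K$, and let $w'$ be as in Lemma 2. Convexity gives $f_t(w')\le f_t(w)+2/T$, so replacing $w$ by $w'$ costs at most $2$ in total. Write $W=n\sqrt{AT/r}$, and note that $W\ge1$.

#### 4.1.1 The Exploration Terms

Let $\mathbf E_t$ denote expectation given the past and $f_t$, and put $D_t=\|x_t-w'\|$. Suppose first that $t\ge4A/r$. By Lemma 5, the bias $\zeta_t=\mathbf E_tg_t-\nabla f_t(x_t)$ satisfies $\|\zeta_t\|^2\le4m\beta^2\|B_t\|^2$. Since $\mathbf E_ty_t=x_t$, smoothness and strong convexity give

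$$\mathbf E_tf_t(y_t)-f_t(w')\le\frac\beta2\|B_t\|^2+\mathbf E_t\,g_t^\top(x_t-w')+\|\zeta_t\|D_t-\frac\sigma2D_t^2.$$

We substitute

$$g_t^\top(x_t-w')=-h_t(w')+\frac\alpha2D_t^2,\qquad\|\zeta_t\|D_t\le\frac{\|\zeta_t\|^2}{2\alpha}+\frac\alpha2D_t^2,\qquad\|B_t\|^2\le\frac1{\eta_t\alpha t}.$$

The total coefficient of $\|B_t\|^2$ is $\frac\beta2+\frac{2m\beta^2}\alpha\le\frac{3m\beta^2}\alpha$. Hence

$$\mathbf E_tf_t(y_t)-f_t(w')\le-\mathbf E_th_t(w')+\Big(\alpha-\frac\sigma2\Big)\mathcal D^2+\frac{3A}{\eta_tt}.\tag{2}$$

The last terms sum to at most $6W$.

Now suppose that $t<4A/r$. Strong convexity at the midpoint of a diameter, together with $|f_t|\le1$, gives $\sigma\mathcal D^2\le16$. Therefore $h_t(w')\le\frac\alpha2\mathcal D^2\le(\alpha-\frac\sigma2)\mathcal D^2+4$. The left side of (2) is at most $2$, so (2) holds with its last term replaced by $6$. There are at most $\min\{T,4A/r\}\le2W$ such rounds, and they contribute at most $12W$.

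#### 4.1.2 The Exploitation Term

Let $\Phi_t=\sum_{j\le t}h_j+\mathcal R/\eta_t$ and $\Phi_0=0$. Since $h_t(x_t)=0$, $\mathcal R\ge0$ and $\eta_t$ decreases, we have $\Phi_t(x_t)\ge\min\Phi_{t-1}$.

At $x_t$, the function $\eta_t\Phi_t$ has gradient $\eta_tg_t$ and Hessian $B_t^{-2}$. Whenever $g_t\ne0$,

$$\eta_t\|B_tg_t\|\le\eta_tn/r=\sqrt{A/(rt)}\le\tfrac12.$$

Lemma 2 therefore gives $\min\Phi_t\ge\min\Phi_{t-1}-2\eta_t\|B_tg_t\|^2$. Sum over $t$, and use $\Phi_T(w')\ge\min\Phi_T$ and $\mathbf E\|B_tg_t\|^2\le n^2/r$. This yields

$$-\mathbf E\sum_th_t(w')\le\frac{\nu\log T}{\eta_T}+\frac{2n^2}r\sum_t\eta_t\le5W.\tag{3}$$

#### 4.1.3 Combining the Terms

Adding the contributions gives $2+(6+12+5)W+(\alpha-\frac\sigma2)\mathcal D^2T$, which proves Theorem 11.

**Upper bound in Theorem 9.** Take $r=1$ and $k=\lfloor\log_2(N/n)\rfloor$. Then $\frac14\log N\le k\le n$ and $m2^k\le N$. Also $m\le8n/\log N$, so

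$$\mathrm{Regret}_T\le25n\sqrt{T\log T}+C\,T\beta\Delta/\alpha+4(\alpha-\sigma/2)T.$$

If $\sqrt{\beta\Delta}\le\sigma$, choose $\alpha=\sigma/2$. If $\sigma<\sqrt{\beta\Delta}\le1$, choose $\alpha=\sqrt{\beta\Delta}$. In both cases the last two terms are $O(\mathfrak R)$. In the remaining case $\mathfrak R=T$, and every player has regret at most $2T$.

If $\log N\log T\le n$, then $n\sqrt{T\log T}\le T\Delta$. This is at most $\mathfrak R$ when $\Delta\le1$, while $\mathfrak R=T$ when $\Delta>1$. So the additive term can be dropped.

**Upper bound in Theorem 10.** We may assume $H\ge3n$, since otherwise playing a fixed point suffices. Take $k=n$, $\alpha=\frac14$ and $r=H/(3nT)\ge1/T$. Each $p_t$ has entropy at most $r(1+\log\frac1r+n\log2)\le3nr=H/T$. Theorem 11 gives the stated regret. ∎

### 4.2 Analysis of the Lower Bounds

#### 4.2.1 The Adversary

Fix a player. The construction has parameters $0<\epsilon\le\alpha$ and $b>0$, and we set $s=\epsilon/\sqrt n$. It also uses weights $\omega_t$ on the support of $p_t$:

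- For Theorem 9, $\omega_t$ is uniform and we put $H=T\log N$.
- For Theorem 10, $\omega_t=p_t$.

In both cases

$$\mathbf E\sum_t\log\frac1{\omega_t(y_t)}\le H.\tag{4}$$

Let $\rho_a(x)=a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$, and $\rho_a=0$ elsewhere. This is a continuously differentiable density with Fisher information $\int(\rho_a')^2/\rho_a=\pi^2/a^2$. Draw $\theta\in Q=[-s,s]^n$ with independent coordinates of density $\rho_s$. Every point of $Q$ has norm at most $\epsilon$.

The adversary keeps a *transcript* $(z_j,y_j,o_j)_{j<t}$ and acts as follows in round $t$.

1. Let $\mu_t$ be the conditional law of $\theta$ given the transcript. Take $q_t$ from Lemma 8 applied to $\mu_t$, and draw the $q_t$-signal $z_t$ of $\theta$.
2. Compute $p_t$. Apply Lemma 6 to its support, with weights $\omega_t$ and center $z_t$. Call the resulting objects $\psi_{t,\theta}$, $F_{t,\theta}$ and $\Lambda_t$.
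3. Draw an independent $\xi_t$ with density $\rho_{1/4}$, and select
$$f_t(x)=\frac\alpha2\|x\|^2+F_{t,\theta}(x)+\xi_t.$$

The choices in Lemmas 6 and 8 are optimizers of continuous functions, so they can be made measurably. On transcripts of zero likelihood we make them arbitrarily.

The measure $q_t$ and the *family* $\theta\mapsto F_{t,\theta}$ are determined by the transcript and $z_t$, without reference to the true $\theta$. Each fixed $\theta\in\mathrm{int}(Q)$ thus defines an adversary, with the fixed comparator $w=-\theta/\alpha\in\mathbb B^n$. It suffices to bound the regret from below on average over $\theta$.

Let $\mathcal G_t$ be generated by the transcript before round $t$ together with $z_t$. Given $\mathcal G_t$, the vector $\theta-z_t$ is $s$-subgaussian, and $y_t\sim p_t$ is independent of $\theta$. Let $\delta_t$ be the distance from $\theta$ to the cell belonging to $y_t$. Corollary 7 and (4) give

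$$\sum_t\mathbf E\delta_t^2\le4C_0^2s^2H.\tag{5}$$

#### 4.2.2 The Information Terms

The next lemma says that even the full transcript, signals included, leaves a constant fraction of the uncertainty about $\theta$. Its proof is the van Trees argument [9].

**Lemma 12.** *If $\epsilon^2\le\dfrac{b\,n^{3/2}}{8\pi C_0\sqrt H}$, then $\mathbf E\|y_t-w\|^2\ge\dfrac{\epsilon^2}{12\alpha^2}$ for every $t$.*

*Proof.* Consider the measure $\prod_tq_t(dz_t)\,p_t(dy_t)\,do_t$ on transcripts, which does not depend on $\theta$. With respect to its product with $d\theta$, the joint density of $\theta$ and the transcript is

$$P=\prod_{i=1}^n\rho_s(\theta_i)\ \prod_{t=1}^T\frac{\Gamma(\theta,z_t)}{Z_{q_t}(\theta)}\ \rho_{1/4}\Big(o_t-\frac\alpha2\|y_t\|^2-F_{t,\theta}(y_t)\Big).$$

By Lemma 6, $P$ is continuously differentiable in $\theta$. It vanishes on the boundary of $Q$, and its gradient vanishes at its interior zeros. By (1), the score $S=\nabla_\theta\log P$ equals

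$$S=\nabla_\theta\sum_i\log\rho_s(\theta_i)+\sum_t\frac{z_t-\bar z_t}{s^2}-\sum_t\frac{\rho_{1/4}'(\xi_t)}{\rho_{1/4}(\xi_t)}\nabla_\theta F_{t,\theta}(y_t),$$

where $\bar z_t$ is the mean of $z_t$ given $\theta$ and the transcript before round $t$.

Reveal the variables in the order $\theta,z_1,y_1,\xi_1,z_2,\dots$. Every term after the first is then a martingale difference, so the terms are orthogonal. We bound their second moments in three groups.

*The prior* contributes $\pi^2n/s^2$.

*The signals.* By Lemma 8, $z_t=\mathbf E[\theta\mid\mathcal G_t]$ is a martingale, which we start at $z_0=0$. Since a conditional mean minimizes squared error,

$$\sum_t\mathbf E\|z_t-\bar z_t\|^2\le\sum_t\mathbf E\|z_t-z_{t-1}\|^2=\mathbf E\|z_T\|^2\le ns^2.$$

All the signals together therefore contribute at most $n/s^2$.

*The feedback.* By Lemma 6, inequality (5) and the assumption on $\epsilon$, its contribution is at most

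$$\frac{16\pi^2}{b^2}\sum_t\mathbf E\delta_t^2\le\frac{64\pi^2C_0^2s^2H}{b^2}\le\frac n{s^2}.$$

Hence $\mathbf E\|S\|^2\le(\pi^2+2)n/s^2\le12n/s^2$. For any bounded function $\hat\theta$ of the transcript, integration by parts in $\theta$ gives $\mathbf E(\hat\theta-\theta)^\top S=n$. By Cauchy–Schwarz,

$$\mathbf E\|\hat\theta-\theta\|^2\ge ns^2/12=\epsilon^2/12.$$

Take $\hat\theta=-\alpha y_t$. ∎

#### 4.2.3 From Information to Regret

Put $D_t=\|y_t-w\|$. Completing the square gives

$$f_t(y_t)-f_t(w)=\frac\alpha2D_t^2+\psi_{t,\theta}(y_t)-\psi_{t,\theta}(w).\tag{6}$$

**Lower bound in Theorem 9.** Choose

$$b=\frac\beta2,\qquad\epsilon^2=\min\Big\{\frac1{40^2},\ \frac{\beta\Delta}{16\pi C_0}\Big\},\qquad\alpha=\max\{\sigma,\epsilon\}\le\frac12.$$

Lemma 12 applies. Since $\log N\le c_0n$, Corollary 7 gives

$$\mathbf E\Lambda_t(\theta)^2\le\epsilon^2/96,\qquad\Lambda_t(z_t)^2\le\epsilon^2/96.\tag{7}$$

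We first check that the losses are admissible. Each $f_t$ is $\alpha$-strongly convex and $(\alpha+b)$-smooth, with $\alpha\ge\sigma$ and $\alpha+b\le\beta$. By (7),

$$\Lambda_t(\theta)\le\Lambda_t(z_t)+\|\theta-z_t\|\le3\epsilon,$$

so $F_{t,\theta}$ is $4\epsilon$-Lipschitz. By part 3 of Lemma 6, $|F_{t,\theta}|\le4\epsilon$ at some point of the ball. Thus $|f_t|\le\frac14+12\epsilon+\frac14\le1$ and $\|\nabla f_t\|\le\frac12+4\epsilon\le1$ on the ball.

By (6) and the Lipschitz bound on the mask,

$$f_t(y_t)-f_t(w)\ge\frac\alpha2D_t^2-\Lambda_t(\theta)D_t\ge\frac\alpha4D_t^2-\frac{\Lambda_t(\theta)^2}\alpha.$$

Taking expectations, and using Lemma 12 and (7), we obtain

$$\mathrm{Regret}_T\ge T\Big(\frac{\epsilon^2}{48\alpha}-\frac{\epsilon^2}{96\alpha}\Big)=\frac T{96}\min\Big\{\epsilon,\frac{\epsilon^2}\sigma\Big\}\ge c\,\mathfrak R.\qquad∎$$

**Lower bound in Theorem 10.** Choose

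$$\alpha=\frac12,\qquad b=\frac1{16},\qquad\epsilon^2=\min\Big\{\frac1{40^2},\ \frac{n^{3/2}}{128\pi C_0\sqrt H}\Big\}.$$

Lemma 12 applies again. Some weights may now be tiny, so we control the mask through its smoothness instead of through $\Lambda_t$.

By parts 1 and 3 of Lemma 6, some point of the ball has $\|\nabla\psi_{t,\theta}\|\le2\epsilon$ and $|F_{t,\theta}|\le4\epsilon$. Throughout the ball we then have $\|\nabla F_{t,\theta}\|\le3\epsilon+2b$ and $|F_{t,\theta}|\le10\epsilon+4b\le\frac12$. So $f_t\in\mathcal F_{1/2,1}$.

Since $\|\nabla\psi_{t,\theta}(y_t)\|\le\delta_t$, smoothness and (6) give

$$f_t(y_t)-f_t(w)\ge\Big(\frac14-\frac1{32}\Big)D_t^2-\delta_tD_t\ge\frac18D_t^2-3\delta_t^2.$$

By Lemma 12, inequality (5) and $H\le c_0nT$,

$$\mathrm{Regret}_T\ge\frac{T\epsilon^2}{24}-\frac{12C_0^2\epsilon^2H}n\ge T\epsilon^2\Big(\frac1{24}-\frac1{64}\Big)\ge\frac{T\epsilon^2}{40}.\qquad∎$$

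**Remark:** The lower bounds use only that $\mathcal K\subseteq\mathbb B^n$ and $w\in\mathcal K$. In Theorem 9 with $\sigma>0$, we have $\|w\|\le\epsilon/\sigma\to0$ as $T\to\infty$. The bound $c\,\kappa n^{3/2}\sqrt{T/\log N}$ therefore holds, for all large $T$, on every convex body in $\mathbb B^n$ that has the origin in its interior.

## 5 Summary and open questions

The move from eigenpoles to continuous sampling is necessary against an adversary who sees past plays. With $n^2\le N\le e^{c_0n}$ points per round, the minimax regret is given by Theorem 9 jointly in the dimension, the horizon, the support size and both curvature parameters. A block version of shrinking exploration attains it.

At $\log N=c_0n$ our lower bound is of order $\kappa n\sqrt T$, which still exceeds the $\tilde O(n\sqrt{\kappa T})$ of continuous sampling when $\kappa$ is large. How does this gap close as $N$ grows further? It would also be interesting to know how much of the penalty survives when the losses have Lipschitz Hessians, since our masks have no such regularity. Finally, for smooth losses and an oblivious adversary, the trade-off between regret and the total number of random bits is not addressed by our argument.

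## A Proofs

### A.1 Proof of Lemma 5

Work in the basis $e_1,\dots,e_n$, with $Be_i=\lambda_ie_i$. Put $y=x+Bu$ and $g=nf(y)B^{-1}u$. Fix a block $J$, and let $\mathbf E_J$ denote expectation given that $J$ was chosen. For $i\in J$ put $a_i=\lambda_i/\sqrt{|J|}$. Flipping the sign $\chi_i$ preserves the distribution of the signs, so

$$\mathbf Eg_i=\frac{\mathbf E_J[\chi_if(y)]}{a_i}=\mathbf E_J\left[\frac{\chi_i\big(f(y)-f(y-2\chi_ia_ie_i)\big)}{2a_i}\right].$$

By smoothness, the last quotient differs from $\partial_if(y)$ by at most $\beta a_i$. We have $\sum_{i\in J}a_i^2\le\|B\|^2$ and $\|\nabla f(y)-\nabla f(x)\|\le\beta\|B\|$. The restriction of $\mathbf Eg-\nabla f(x)$ to $J$ therefore has norm at most $2\beta\|B\|$. Sum the squares over the $m$ blocks. ∎

### A.2 Proof of Lemma 6

**The cells.** Let $G\sim\mathcal N(z,C_0^2s^2\mathcal I)$. For heights $\ell\in\mathbb R^M$ define

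$$\varphi(u)=\max_j\,(u^\top v_j-\ell_j),\qquad V_i=\{u:\varphi(u)=u^\top v_i-\ell_i\}.$$

The sets $V_i$ are closed and convex, and they cover $\mathbb R^n$. Consider the convex function

$$U(\ell)=\mathbf E\varphi(G)+\sum_j\omega_j\ell_j.$$

It is unchanged when a constant is added to all heights, and

$$U(\ell)\ge-\mathbf E\|G\|+\sum_j\omega_j\big(\ell_j-\min_i\ell_i\big).$$

Hence it has a minimizer. Since the $v_j$ are distinct, ties in $\varphi(G)$ have probability zero. Thus $U$ is differentiable, with $\partial U/\partial\ell_i=\omega_i-\mathbf P(G\in V_i)$, and at a minimizer the cells have the required measures. Relabel so that $z\in V_1$, and shift the heights so that $\ell_1=0$.

**The mask.** Define

$$\psi_\theta(x)=\max_{\|a\|\le\Lambda(\theta)}\Big\{a^\top x-\varphi(\theta+a)-\frac{\|a\|^2}{2b}\Big\}.$$

This is the conjugate of a closed $(1/b)$-strongly convex function. It is therefore convex and $b$-smooth, and its gradient at $x$ is the maximizing $a$. In particular, it is $\Lambda(\theta)$-Lipschitz.

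**Its values on the points.** Put $\varphi_i(u)=\varphi(u)-(u^\top v_i-\ell_i)$. This function is convex, nonnegative and $2$-Lipschitz, and it vanishes on $V_i$. By definition,

$$F_\theta(v_i)=\ell_i-\min_{\|a\|\le\Lambda(\theta)}\Big\{\varphi_i(\theta+a)+\frac{\|a\|^2}{2b}\Big\}.\tag{8}$$

Let $a_i$ minimize the expression in braces over all of $\mathbb R^n$. Comparing with the vector from $\theta$ to its projection onto $V_i$ shows that the minimum is at most $d_i(\theta)^2/2b$. Since $\varphi_i\ge0$, it follows that

$$\|a_i\|\le d_i(\theta)\le\Lambda(\theta).$$

So for every $\theta$, the constraint in (8) can be dropped. This gives $\nabla\psi_\theta(v_i)=a_i$, which completes part 1.

It also shows that $\theta\mapsto\ell_i-F_\theta(v_i)$ is the Moreau envelope of $\varphi_i$ with parameter $b$. That envelope is continuously differentiable with gradient $-a_i/b$, which proves part 2.

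For part 3, $z\in V_1$ gives $d_1(\theta)\le\|\theta-z\|$. Taking $a=0$ in (8) gives

$$0\le-F_\theta(v_1)\le\varphi_1(\theta)\le2\|\theta-z\|.\qquad∎$$

### A.3 Proof of Lemma 8

The kernel $\Gamma$ is continuous and bounded away from zero on $Q\times Q$. So the functional $q\mapsto\int\log Z_q\,d\mu$ is weakly continuous on the compact set of probability measures on $Q$. Let $q$ maximize it, and define

$$L(z)=\int\frac{\Gamma(\theta,z)}{Z_q(\theta)}\,\mu(d\theta),\qquad z\in\mathbb R^n.$$

The derivative of the functional from $q$ towards the point mass at $z\in Q$ is $L(z)-1$. Hence $L\le1$ on $Q$. Projecting a point onto $Q$ does not increase its distance to any $\theta\in Q$, so $L\le1$ on all of $\mathbb R^n$. Since $\int L\,dq=1$, we have $L(z)=1$ for $q$-almost every $z$.

The signal therefore has law $q$, and the conditional law of $\theta$ given $z$ is $\Gamma(\theta,z)Z_q(\theta)^{-1}\mu(d\theta)$. For every $v\in\mathbb R^n$,

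$$\Gamma(\theta,z+s^2v)=\Gamma(\theta,z)\,e^{v^\top(\theta-z)-s^2\|v\|^2/2}.$$

Consequently, whenever $L(z)=1$,

$$\mathbf E\big[e^{v^\top(\theta-z)}\,\big|\,z\big]=e^{s^2\|v\|^2/2}\,L(z+s^2v)\le e^{s^2\|v\|^2/2}\qquad\text{for all }v.\qquad∎$$
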